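# Optimally Frugal Consistency Modifications for Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier, Doghmen and Teytaud [3] gave sufficient conditions for the consistency of Monte-Carlo Tree Search (MCTS). They observed that, in deterministic win/loss games, a consistent algorithm can be frugal, *i.e.* can leave part of the tree aside. We show that their conditions allow no frugality when rewards are Bernoulli with unknown means, and we determine how frugal a consistent algorithm can be. For finite two-player games of any depth, with chance nodes, ties and random rewards in $[0,1]$, we give:

- A necessary and sufficient condition for being consistent whatever the reward laws: the nodes simulated infinitely often must certify the decision.
- A local modification which makes every score consistent. On uniform alternating trees without chance nodes, with branching factor $B$ and depth $H$, it simulates fewer than $2B^{\lceil H/2\rceil}$ of the $B^H$ leaves infinitely often. Its count is exactly optimal there when the leaf means lie in $(0,1)$.
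- A global modification which, in every game, ends on an inclusion-minimal certificate. Its error probability decreases exponentially, at a rate governed by the size of the players' strategies instead of the size of the tree.

## 1 Introduction: frugality vs consistency in MCTS

The easy way to make a tree search consistent is to explore every node forever, as UCT does [9]. Tuned programs avoid this cost, and sometimes lose consistency as a result. The theorem of [3] reconciles the two goals through two conditions: moves which look bad are rarely simulated, and a node whose estimate falls short of its true value explores all its children.

The second condition involves the unknown value. In a deterministic win/loss game this is harmless, because a move which always wins cannot be improved upon. With noisy rewards, we will see that the two conditions force the exploration of the whole tree. Moreover, the first condition is an assumption on the score, which tuning may break. Three questions remain:

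- Which nodes must a consistent algorithm keep simulating?
- Can all the others be abandoned, whatever the score?
- Does abandoning them slow down convergence?

The closest answers known to us concern depth two. Li, Wan and Hong [11] consider $k$ moves with $k'$ replies each, Gaussian rewards and a unique best move. Their procedure samples exactly $k+k'-1$ leaves infinitely often and has exponentially small error. They prove this number necessary when the second best move is also unique. Kaufmann and Koolen [7] had found the same pattern in the optimal sampling proportions at depth two. For deeper trees, Nameki et al. [12] obtain sparse optimal proportions for comparing the root value with a threshold, but their algorithm samples every leaf infinitely often. The rates of [4, 14] also rely on exploring every move forever.

We answer the three questions for bounded rewards, at any depth, with chance nodes and with no uniqueness assumption. Several ingredients are borrowed:

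- Our skeletons are a variant of the critical trees of alpha-beta [8]. Certification by bounds follows B\* [2] and, at chance nodes, [1].
- Treating the current best move differently from its rivals, and deciding by votes, are done at depth two in [11].
- Keeping a hypothesis until a sequential test rejects it goes back to [5, 13].

Section 2 contains the theorems, section 3 gives examples and limits, and section 4 treats uniform trees. We write $\#E$ for the number of elements of $E$.

## 2 Model and theory

A game is a finite tree $T$ with $N$ nodes, and $D(n)$ is the set of children of $n$. The nodes are:

- max nodes and min nodes, where the corresponding player picks a child;
- random nodes, where a child is drawn according to fixed positive probabilities;
- leaves, where each visit yields an independent reward with a law $\nu_\ell$ on $[0,1]$.

The root is a max node with $B\ge2$ children, called *root moves*. The Bellman value is $V$. The nodes *below* $n$ include $n$ itself.

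Constant rewards give the model of [3]. A *Bernoulli game* has Bernoulli rewards with means in $(0,1)$. It also fits in the model of [3], each leaf being seen as a coin toss.

An algorithm knows the tree, and possibly some side information. It runs simulations from the root to a leaf, choosing the moves from its past observations and a random seed. A *score* is any rule, based on the same information, for ranking the moves of the player to move.

Among the first $t$ simulations, $n_t(n)$ go through $n$, with total reward $w_t(n)$ and average $\hat V_t(n)$. After them the algorithm outputs a root move $d_t$. It is *consistent* if, almost surely, $d_t$ is optimal for all large $t$. Frugality is measured by the set of *recurrent* nodes
$$R=\{n\in T;\ n_t(n)\to\infty\}.$$

We need the following notions.

- A *subgame* is a subtree containing the root, all the children of its random nodes, and at least one child of each of its max and min nodes. Almost surely, $R$ is a subgame.
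- For a subgame $S$, $V_S$ is the Bellman value when both players are confined to $S$.
- $V_S^-$ and $V_S^+$ are the Bellman values in $T$ when all leaves outside $S$ are given reward $0$, respectively $1$. We have $V_S^-\le V\le V_S^+$, and these bounds tighten as $S$ grows.
- $S$ *certifies* a root move $a$ if $V_S^-(a)\ge V_S^+(b)$ for every other root move $b$. Then $a$ is optimal, and $S$ is a *certificate*. It is *minimal* if no proper subgame of $S$ is a certificate.
- A *skeleton* for $a$ is a subgame containing all root moves, with the following shape. Below $a$, max nodes keep one child and min nodes keep all their children. Below the other root moves, the roles are exchanged. We write $m$ for the largest number of nodes in a skeleton.

For a max node $n$, consider the conditions
$$s,s'\in D(n)\cap R,\quad \liminf\hat V_t(s)>\limsup\hat V_t(s')\ \Rightarrow\ n_t(s')=o(n_t(n)),\tag{1}$$
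$$n\in R,\quad \liminf\hat V_t(n)<V(n)\ \Rightarrow\ D(n)\subset R.\tag{2}$$
For a min node, reverse the inequalities and exchange $\liminf$ with $\limsup$.

The theorem of [3] assumes Eq. 2 and a stronger form of Eq. 1, with $o(n_t(s))$, at all max and min nodes. It concludes that choosing the most simulated root move is consistent.

**Theorem 1 (The frontier of consistency).** *Fix the tree, the side information and the probabilities at random nodes. Let $\mathcal G$ be the class of all games on this tree, or the class of all Bernoulli games on it.*

*(i) An algorithm is consistent on every game of $\mathcal G$ if and only if, on every game of $\mathcal G$, almost surely $R$ certifies $d_t$ for all large $t$. If we only have $P(d_t\text{ optimal})\to1$ on every game of $\mathcal G$, then $R$ is still almost surely a certificate.*

*(ii) On any given game, let $d_t$ be a most simulated root move. Suppose that, almost surely, Eq. 1 holds everywhere and, for each $a$ which is output infinitely often, Eq. 2 holds at the root, at the min nodes below $a$ and at the max nodes below the other root moves. Then the algorithm is consistent.*

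*(iii) If Eqs. 1 and 2 hold almost surely at all max and min nodes on every Bernoulli game, then $R=T$ almost surely on every Bernoulli game.*

**Remark 1:** Part (ii) contains the theorem of [3]. When the decision settles, it requires Eq. 2 for only one player below each root move. By (iii), such a weakening is needed for any frugality under noise.

**Proof of Theorem 1:**

*A change of game.* Let $\Omega(S,k)$ be the event that $R=S$ and each leaf outside $S$ is visited at most $k$ times. These events, which are countably many, cover almost all runs. Let $G'$ differ from $G$ only at leaves outside $S$, where $\nu'_\ell\ge\rho\nu_\ell$ for some $\rho\in(0,1)$. Then, for every event $E$ concerning the run,
$$P_{G'}(E\cap\Omega(S,k))\ge\rho^{kN}P_G(E\cap\Omega(S,k)).\tag{3}$$

To see this, draw in advance the seed, the outcomes at each random node and the rewards at each leaf of $G$. Write $\nu'_\ell=\rho\nu_\ell+(1-\rho)\nu''_\ell$. To obtain $G'$, keep each reward outside $S$ independently with probability $\rho$, and otherwise redraw it from $\nu''_\ell$. With probability at least $\rho^{kN}$, independently of the run on $G$, the first $k$ rewards of all these leaves are kept. On $\Omega(S,k)$ the two runs then coincide, which proves Eq. 3.

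*Proof of (i).* The condition is sufficient, since certified moves are optimal.

Conversely, let $S$ fail to certify $a$ in $G$, so that $V_S^-(a)<V_S^+(b)$ for some $b\neq a$. Replace the laws outside $S$ by $\rho\nu_\ell+(1-\rho)\delta_0$ below $a$, and by $\rho\nu_\ell+(1-\rho)\delta_1$ elsewhere, where $\delta_0,\delta_1$ are point masses. The new game $G'$ is in $\mathcal G$. For small $\rho$, its values satisfy
$$V'(a)\le V_S^-(a)+\rho<V_S^+(b)-\rho\le V'(b).$$
By consistency, the event $E=\{d_t=a\text{ infinitely often}\}$ has probability $0$ on $G'$. Eq. 3 gives $P_G(E\cap\Omega(S,k))=0$. A union over $S$, $a$ and $k$ proves necessity.

Under the weaker assumption, Eq. 3 gives $P_G(\{d_t=a\}\cap\Omega(S,k))\to0$. If $S$ certifies no move, summing over $a$ gives $P_G(\Omega(S,k))=0$.

*Proof of (ii).* First, Eq. 1 implies
$$\hat V_t(n)\to V_R(n)\quad\text{for all }n\in R.\tag{4}$$
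We argue by induction from the leaves. At leaves and random nodes, we use the law of large numbers. At a max or min node, $\hat V_t(n)$ is a weighted average over the children. The weights of non-recurrent children vanish, and by Eq. 1 so do those of recurrent children with $V_R(s)\ne V_R(n)$.

Next, if Eq. 2 holds at the min nodes below some node, then $V_R\le V$ at all recurrent nodes below it. The induction step is clear except at a min node $n$. There, $V_R(n)>V(n)$ would make all children recurrent, by Eqs. 2 and 4. This would give $V_R(n)=\min_{s\in D(n)}V_R(s)\le V(n)$, a contradiction. Symmetrically, Eq. 2 at max nodes gives $V_R\ge V$.

A move $a$ which is output infinitely often has $n_t(a)\ge t/B$ infinitely often. So $V_R(a)=V_R(root)$ by Eq. 1, and $V(a)\ge V_R(root)$. If $V_R(root)\ge V(root)$, then $a$ is optimal. Otherwise all root moves are recurrent by Eq. 2, and $V(a)\ge V_R(root)\ge V_R(b)\ge V(b)$ for all $b\ne a$.

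*Proof of (iii).* By the two inequalities just proved, $V_R=V$ on $R$, almost surely, in every Bernoulli game. Suppose that $P_G(R=S)>0$ for some subgame $S\ne T$. Some $n\in S$, say a max node, has a child $s\notin S$. We have $V_S(n)<1$. Give all leaves below $s$ a mean in $(V_S(n),1)$. In the new game $V'(n)>V'_S(n)$, while Eq. 3 shows that $R=S$ still has positive probability. This is a contradiction. The case of a min node is symmetric. □

We now modify MCTS so that, below the first move, only one player explores in each simulation. Fix $\delta\in(0,1)$. A node $s$ with $k$ visits receives the interval
$$J(s)=[\hat V_t(s)-c(k),\ \hat V_t(s)+c(k)],\qquad c(k)=\sqrt{\frac{\log(Bk(k+1)/\delta)}{2k}},$$
with $J(s)=\mathbb R$ if $k=0$. A child of a max node is *beaten* if its interval lies strictly to the left of the interval of a sibling. At a min node, replace left by right. Some child is always unbeaten. We use three ways of choosing a child of $n$:

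- $best(n)$ is the unbeaten child preferred by the score;
- $explore(n)$ is a least simulated child if this is the $k$-th visit to $n$ with $k$ a perfect square, and $best(n)$ otherwise;
- $stay(n)$ is the child chosen at the previous visit to $n$ if there is one and it is unbeaten, and $best(n)$ otherwise.

```
for t = 1, 2, 3, ... do
    if t = 1 or a is beaten then a ← best(root)       // the candidate
    if 3 divides t then s ← explore(root) else s ← a
    if s = a then
        finish the simulation from s: max uses stay, min uses explore
    else
        finish the simulation from s: max uses explore, min uses stay
    update counts and averages along the simulation
    d_t ← a most simulated root move
```
**Algorithm 1:** The local modification. It keeps the usual averages and decision rule, and stores one extra pointer per node.

**Theorem 2 (Consistency on a skeleton, for every score).** *For every game and every score, Algorithm 1 has the following properties.*

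*(i) Almost surely, $d_t$ is eventually constant and $R$ is a skeleton for this move which certifies it. In particular, the algorithm is consistent.*

*(ii) Suppose that, at the first visit to each max or min node, the score prefers an optimal move. Then, with probability at least $1-\delta$, all decisions are optimal and all simulations lie in a single skeleton.*

**Remark 2:** Part (i) holds even for an adversarial score. Part (ii) is frugality in the strict sense of [3]: the nodes outside the skeleton are never visited. The averages converge to $V_R$, which may differ from $V$.

**Proof of Theorem 2:**

*Proof of (i).* Let $\varphi(k)=\sqrt{k\log\log k}$ for large $k$. We work on the almost sure event where the law of the iterated logarithm holds for the rewards of each leaf and for the outcome counts of each random node. We show by induction from the leaves that, for $n\in R$,
$$E_t(n):=w_t(n)-n_t(n)V_R(n)=O(\varphi(n_t(n))).\tag{5}$$
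Since $\varphi(k)/k=o(c(k))$, Eq. 5 implies that $J(n)$ eventually contains $V_R(n)$ and shrinks to it.

Eq. 5 holds at leaves. At any other recurrent node,
$$E_t(n)=\sum_{s\in D(n)\cap R}E_t(s)+\sum_{s\in D(n)\cap R}n_t(s)\big(V_R(s)-V_R(n)\big)+O(1).\tag{6}$$
The first sum is $O(\varphi(n_t(n)))$ by induction. At a random node with probabilities $p_s$, the second sum equals $\sum_s(n_t(s)-p_sn_t(n))V_R(s)$, which has the same order.

Now let $n$ be a max node, min nodes being symmetric, and put $v=V_R(n)$. The intervals of its non-recurrent children are eventually frozen. None of these frozen intervals lies strictly to the right of $v$. Otherwise all recurrent children would eventually be beaten, whereas all but $\sqrt{n_t(n)}$ visits to $n$ go to unbeaten children.

Therefore the largest left endpoint among the children is eventually at most $v$, and it tends to $v$. There are two kinds of children:

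- those whose right endpoint has a limit smaller than $v$, which are eventually always beaten;
- the others, whose right endpoint is eventually at least $v$ (it is frozen, or the interval contains $V_R(s)=v$), and which are eventually never beaten.

So *the set of unbeaten children is eventually constant*. Moreover, recurrent children with $V_R(s)<v$ receive $O(\sqrt{n_t(n)})$ visits. This bounds the second sum in Eq. 6 and completes the induction.

At the root, it follows that the candidate $a$ is eventually constant. It receives asymptotically at least two thirds of the simulations, so eventually $d_t=a$, and $V_R(a)=V_R(root)$. All root moves are recurrent, because a least simulated one is chosen infinitely often.

Once $a$ is constant, each other max or min node always uses the same rule. A recurrent node using $explore$ has all its children in $R$. A recurrent node using $stay$ eventually repeats one child forever, since its set of unbeaten children becomes constant. Thus $R$ is a skeleton for $a$.

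Below $a$, the moves missing from $R$ all belong to max, so $V_R^-(a)=V_R(a)$. Likewise $V_R^+(b)=V_R(b)$ for $b\ne a$. Since $V_R(a)\ge V_R(b)$, the skeleton $R$ certifies $a$.

*Proof of (ii).* Condition on the first candidate $a$, which is optimal. As long as $a$ has not been beaten, a node using $stay$ has only one simulated child. This child is optimal and cannot be beaten, so the simulations lie in one skeleton.

During this period, a simulation starting with $a$ has conditional mean reward at least $V(a)=V(root)$, because max plays optimally. A simulation starting with $b\neq a$ has conditional mean at most $V(b)\le V(root)$, because min plays optimally.

For each root move, the successive rewards minus their conditional means are martingale differences with range of length $1$. We extend them by zeros if the move stops being simulated. By the Hoeffding–Azuma inequality, the average of the first $k$ of them deviates by more than $c(k)$ in a given direction with probability at most
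$$e^{-2kc(k)^2}=\frac{\delta}{Bk(k+1)}.$$
Take the lower deviation for $a$ and the upper one for the other moves, and sum over the moves and over $k$. With probability at least $1-\delta$, none of these deviations occurs. Then, by induction on $t$, the right endpoint of $J(a)$ stays at least $V(root)$ and the left endpoints of the other root moves stay at most $V(root)$. So $a$ is never beaten, and it always holds the majority of the simulations. □

A skeleton can be larger than necessary (see section 3), and Theorem 2 gives no rate. The second modification deals with both points.

Let $q(n)$ be the product of the chance probabilities on the path from the root to $n$. Put $x(n)=q(n)V(n)$ if $n$ is a leaf, and $x(n)=q(n)$ otherwise.

Given a subgame $S$, an *attempt* at $n\in S$ is a simulation in which both players head for $n$. Once $n$ is reached or has become unreachable, they follow the score within $S$. An attempt at an internal node succeeds if it reaches that node. An attempt which reaches its target leaf succeeds with probability equal to the observed reward. All other attempts fail. The success probability is therefore $x(n)$. After $j$ attempts at $n$, we estimate it by
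$$\hat x_j(n)=\frac{\text{number of successes}+1}{j+2}.$$

On $S$, the weighted bounds $L=qV_S^-$ and $U=qV_S^+$ are computed from $x$ as follows:

- at a leaf, $L=U=x$;
- at a random node, $L$ and $U$ are sums over the children;
- at a max (resp. min) node, they are maxima (resp. minima) over the children in $S$, with two exceptions: $U(n)=x(n)$ at a max node with a child outside $S$, and $L(n)=0$ at a min node with a child outside $S$.

A root move outside $S$ has $L=0$ and $U=1$. Thus $S$ certifies $a$ if and only if
$$g(a,S):=\max_{b\ne a}\sqrt{U(b)}-\sqrt{L(a)}\le0.$$
Let $\hat L,\hat U,\hat g$ be given by the same recursion from the current estimates, and let $j_n$ be the current number of attempts at $n$. Put $u(0)=1$ and $u(j)=\frac2j\log(6Nj(j+1)/\delta)$ for $j\ge1$. We say that $S$ is *accepted* if
$$\min_a\hat g(a,S)\le\varepsilon(S):=\Big(2\sum_{n\in S}u(j_n)\Big)^{1/2}.$$

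```
for round r = 1, 2, 3, ... do
    if r = 1 or S is not accepted then
        S ← any accepted subgame with at most m nodes     // replacement
    while removing one move from S, with all nodes below it,
          leaves an accepted subgame do remove it
    give one vote to a root move a minimizing ĝ(a, S)
    make one attempt at each node of S
// at any time, d_t is a root move with the most votes
```
**Algorithm 2:** The global modification. The replacement is left to the scoring module and can be tuned freely.

**Theorem 3 (Minimal frugality with an exponential rate).** *For every game, every score and every replacement rule, Algorithm 2 is well defined and has the following properties.*

*(i) It is consistent, and $R$ is almost surely a minimal certificate.*

*(ii) Suppose that there are $K$ optimal root moves and that the others lose at least $\Delta>0$. Then, for every number $t\ge1$ of simulations,*
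$$P(d_t\text{ is not optimal})\le\exp\Big(3N\log^2\frac{6Nt}{\delta}-\frac{\Delta^2\,t}{32(K+1)\,m}\Big).\tag{7}$$

*(iii) Fix an ordering of the subgames with at most $m$ nodes, and always take the first accepted one as the replacement. With probability at least $1-\delta$, all simulations stay within the subgames listed up to the first certificate. If the ordering is by size, then with probability at least $1-\delta$ the set $R$ has the fewest nodes among all certificates.*

**Remark 3:** By Theorem 1, the recurrent set of any algorithm which is consistent on all games is almost surely a certificate. It therefore cannot be a proper subset of the set obtained in (i).

**Remark 4:** The coefficient of $t$ in Eq. 7 involves the size $m$ of a skeleton. It involves neither $N$, nor the chance probabilities, nor the gaps below the root.

**Proof of Theorem 3:**

*A replacement always exists.* Propagate the leaf estimates through $T$ by maxima, minima and sums, and call the result $\hat W$. Choose a root move $a$ maximizing $\hat W$, and form a skeleton for $a$ from children attaining the maxima and minima. On this skeleton, $\hat L(a)=\hat W(a)\ge\hat W(b)=\hat U(b)$ for $b\ne a$. So it is accepted.

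*Estimation errors.* Draw in advance separate randomness for the $j$-th attempt at each node. The success indicators then form independent sequences of independent Bernoulli variables. Put
$$e(n,j)=\Big(\sqrt{\hat x_j(n)}-\sqrt{x(n)}\Big)^2.$$

In terms of square roots, the recursion for $L$ and $U$ uses constants, maxima, minima and Euclidean norms. All of these are 1-Lipschitz for the Euclidean norm. By induction, the squared errors on $\sqrt{L(s)}$ and on $\sqrt{U(s)}$ are each at most the sum of $e(n,j_n)$ over the nodes of $S$ below $s$. Distinct root moves have disjoint subtrees, so
$$|\hat g(a,S)-g(a,S)|\le\Big(2\sum_{n\in S}e(n,j_n)\Big)^{1/2}.\tag{8}$$

We need two bounds on these errors:
$$P\big(e(n,j)>u(j)\big)\le\frac{\delta}{Nj(j+1)}\quad(j\ge1),\tag{9}$$
$$\mathbb E\exp\Big(\frac12\sum_{j=0}^{t-1}e(n,j)\Big)\le\sqrt{t+1}.\tag{10}$$
Write $x=x(n)$ and $h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$. The Bernoulli Kullback–Leibler divergence satisfies $kl(p,p')\ge2h(p,p')\ge(\sqrt p-\sqrt{p'})^2$.

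*Proof of Eq. 9.* Let $f$ be the frequency of successes in $j$ attempts. Chernoff's bound [10, Ch. 10] gives $P(kl(f,x)>y)\le2e^{-jy}$. Since $|\hat x_j-f|\le1/j$, we have $e(n,j)\le2\,kl(f,x)+2/j$. Take $y=\frac1j\log(2Nj(j+1)/\delta)$, for which $2y+2/j\le u(j)$.

*Proof of Eq. 10.* This is a known martingale argument from sequence prediction, see [6]. Let $\Lambda_t$ be the likelihood of the first $t$ indicators under the successive predictions $\hat x_0,\dots,\hat x_{t-1}$, divided by their likelihood under $x$. The conditional mean of $\sqrt{\Lambda_{j+1}/\Lambda_j}$ is $1-h(\hat x_j,x)\le e^{-e(n,j)/2}$. Hence
$$\mathbb E\Big[\sqrt{\Lambda_t}\,\exp\Big(\frac12\sum_{j<t}e(n,j)\Big)\Big]\le1.$$
With $k$ successes, the first likelihood equals $1/\big((t+1)\binom tk\big)$ and the second is at most $1/\binom tk$. So $\Lambda_t\ge1/(t+1)$, and Eq. 10 follows.

*Proof of (i).* By Eq. 9 and the Borel–Cantelli lemma, almost surely $e(n,j)\le u(j)$ for all but finitely many pairs $(n,j)$. Let $A$ be the set of nodes attempted infinitely often. For every subgame $S'\subset A$, we have $\varepsilon(S')\to0$, and Eq. 8 eventually gives $|\hat g(a,S')-g(a,S')|\le\varepsilon(S')$ for all $a$. Consequently, from some round on:

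- the simulated subgame $S$ is contained in $A$;
- for every subgame $S'\subset A$ and every $a$, we have $\hat g(a,S')\le\varepsilon(S')$ if and only if $S'$ certifies $a$.

In such a round $S$ is accepted, so it is a certificate. Also, no removal of one move leaves a certificate.

This implies that $S$ is minimal. Indeed, suppose that $S'\subsetneq S$ is a certificate, and choose $s\in S\setminus S'$ whose father is in $S'$. That father is a max or min node with another child in $S'$. Removing $s$ from $S$ thus leaves a subgame containing $S'$, which is a certificate, a contradiction.

By the second item, $S$ is never replaced or reduced afterwards. All later votes go to moves certified by $S$, which gives consistency. All later simulations stay in $S$, and each $n\in S$ is almost surely reached infinitely often, since $q(n)>0$. Hence $R=S$.

*Proof of (ii).* Call a round *bad* if its vote goes to a suboptimal move $a$. Then $g(a,S)\ge\sqrt{V(root)}-\sqrt{V(a)}\ge\Delta/2$, whereas $\hat g(a,S)\le\varepsilon(S)$. By Eq. 8 and the inequality $\sqrt{2y}+\sqrt{2z}\le2\sqrt{y+z}$,
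$$\sum_{n\in S}\big(e(n,j_n)+u(j_n)\big)\ge\Delta^2/16.\tag{11}$$

After $t$ simulations, the number $r$ of votes satisfies $t/m\le r\le t$. If $d_t$ is suboptimal, no optimal move has more votes than there are bad rounds. So at least $r/(K+1)$ rounds are bad. Every node of $S$ is attempted in each round, so each pair $(n,j)$ occurs in Eq. 11 for at most one round, and $j<t$. Summing over the bad rounds gives
$$\sum_{n\in T}\sum_{j<t}e(n,j)\ge\frac{\Delta^2t}{16(K+1)m}-N\sum_{j<t}u(j).$$
By Markov's inequality, Eq. 10 and independence between nodes, this has probability at most
$$\exp\Big(\frac N2\log(t+1)+\frac N2\sum_{j<t}u(j)-\frac{\Delta^2t}{32(K+1)m}\Big).$$
With $\lambda=\log(6Nt/\delta)\ge1$, we have $\log(t+1)\le\lambda$ and $\sum_{j<t}u(j)\le1+4\lambda^2$. Eq. 7 follows.

*Proof of (iii).* We always have $e(n,0)\le u(0)$. By Eq. 9, with probability at least $1-\delta$ we have $e(n,j)\le u(j)$ for all $n$ and $j$. By Eq. 8, every certificate is then accepted at all times.

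The list contains a certificate, namely a skeleton built from optimal moves. No replacement goes beyond the first certificate in the list, and removals only shrink $S$. This proves the first claim. The second follows because $R$ is a certificate, by (i). □

## 3 Remarks and examples

**A threshold does not protect against every score.** The modification proposed in [3] plays at random at a max node when its average is below a threshold, such as $0.3$. Take a root with two leaves, of rewards $0$ and $1$, and a score which always prefers the first. The winning move is tried only while its share of the simulations is below $0.3$, so the decision is eventually always wrong. Here Eq. 1 fails. Algorithm 1 enforces Eq. 1 by setting beaten moves aside.

**Without random nodes, skeletons are unavoidable.** Suppose that there is no random node and that all leaf means lie in $(0,1)$. Let $S$ certify $a$, and put $\theta=V_S^-(a)$. For $b\ne a$,
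$$0<V(b)\le V_S^+(b)\le\theta\le V(a)<1.$$
In the game defining $V_S^-$, max has a strategy from $a$ whose leaves are all worth at least $\theta>0$. These leaves are therefore in $S$. Similarly, min has a strategy from each $b$ whose leaves are in $S$ and are worth at most $\theta$.

So *$S$ contains a skeleton for $a$ whose leaf means are at least $\theta$ below $a$ and at most $\theta$ elsewhere*. This skeleton certifies $a$. Two distinct skeletons for $a$ are never nested. Hence, in such games, Algorithm 1 already ends on a minimal certificate whenever the optimal root move is unique.

**With random nodes, less can be enough.** Let one root move be a leaf of mean $0.9$. Let the other be a random node, leading with probability $0.8$ to a leaf of mean $0.1$, and otherwise to a large game without random nodes. The second move is worth at most $0.28$, whatever that game contains. Algorithm 2 eventually simulates a single path in the large game, whereas a skeleton contains a whole strategy there.

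**No algorithm can surely choose its minimal certificate.** Fix a tree without random nodes, and an algorithm for which $R$ is almost surely a minimal certificate on every Bernoulli game. Then, *on a Bernoulli game $G$ with distinct leaf means, every minimal certificate $S$ satisfies $P_G(R=S)>0$.*

Indeed, we saw above that $S$ is a skeleton for some move $a$, with leaf means separated by a threshold. Define a Bernoulli game $G'$ by changing the leaves outside $S$. Those below $a$ get a mean smaller than all the means of $G$, and the others get a mean larger than all of them. Then $V'(a)$ is the smallest mean of a leaf of $S$ below $a$, and $V'(b)$ is the largest mean of a leaf of $S$ below $b$. Thus $a$ is the only optimal move of $G'$.

Any certificate of $G'$ contains a skeleton for $a$ with a threshold between $\max_{b\ne a}V'(b)$ and $V'(a)$. This skeleton has no leaf outside $S$, so it equals $S$. Hence $R=S$ almost surely on $G'$. Eq. 3, applied from $G'$ to $G$, gives the claim.

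In particular, a smallest certificate cannot in general be obtained with probability one, so $\delta$ cannot be removed from Theorem 3(iii). A related randomness was proved in [11] for their own procedure.

## 4 Comparison on uniform trees

Consider a tree of depth $H$ without random nodes, where the players alternate and each internal node has $B$ children. Every skeleton has exactly
$$M=B^{\lfloor H/2\rfloor}+(B-1)B^{\lfloor(H-1)/2\rfloor}$$
leaves. Its level sizes are nondecreasing and at least double every two levels, so $m\le4M$.

**Recurrent leaves.** Let the leaf means lie in $(0,1)$. By section 3, every certificate has at least $M$ leaves, and the minimal ones have exactly $M$. By Theorem 1, any algorithm which is consistent on all games thus has at least $M$ recurrent leaves. Both modifications have exactly $M$, almost surely. Table 1 compares this with the count forced by the hypotheses of [3].

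| $B$ | $H$ | Hypotheses of [3] | Algorithms 1 and 2 (optimal) |
|---|---|---|---|
| 2 | 20 | 1 048 576 | 1 536 |
| 10 | 6 | 1 000 000 | 1 900 |
| 80 | 4 | 40 960 000 | 12 720 |

**Table 1.** Exact numbers of leaves simulated infinitely often in Bernoulli games with unknown means.

**Rates.** When the optimal root move is unique, Eq. 7 gives an error probability at most $\exp(-\Delta^2t/(256M)+o(t))$. A standard change of measure shows that, in the worst case, this exponent is optimal up to a universal factor.

Let $\Delta\le1/8$. Fix a skeleton for a move $a$, and another root move $b$. Define a Bernoulli game by the following means:

- in the skeleton, $\frac12+\Delta$ below $a$, $\frac12$ below $b$, and $\frac12-\Delta$ elsewhere;
- outside the skeleton, $\frac12-\Delta$ below $a$, and $\frac12+2\Delta$ elsewhere.

For any algorithm, some leaf $\ell$ of the skeleton has $\mathbb E\,n_t(\ell)\le t/M$. Change its mean to $\frac12-\Delta$ if it is below $a$, and to $\frac12+2\Delta$ otherwise. The root move above $\ell$ takes this new value, since the player who keeps all moves in the skeleton can head for $\ell$, and the opponent gains nothing by leaving the skeleton. Both games have a unique optimal root move with gap $\Delta$, and these two moves differ.

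Since $kl(p,p')\le(p-p')^2/(p'(1-p'))$, the divergence between the laws $P,P'$ of the two runs up to time $t$ is at most $48\Delta^2t/M$ [10, Lemma 15.1]. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-KL(P,P')}$ for every event $E$ [10, Theorem 14.2]. Taking $E=\{d_t\ne a\}$, the error probability in one of the two games is at least
$$\tfrac14\exp(-48\Delta^2t/M).$$

## 5 Conclusion

An algorithm is consistent for all reward laws exactly when its recurrent nodes eventually certify its decisions. This requirement can be met with nothing to spare: in every finite game and for every score, Algorithm 2 ends on a minimal certificate. On uniform alternating trees with Bernoulli rewards, the local Algorithm 1 already reduces the number of recurrent leaves from $B^H$ to the optimum, of order $B^{\lceil H/2\rceil}$. On these trees, with a unique optimal root move, Algorithm 2 also has the optimal worst-case error exponent up to a constant factor.

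The work has limitations. We have run no experiments, and we prove no rate for Algorithm 1. Eq. 7 becomes informative only when $t$ exceeds $(K+1)mN/\Delta^2$ by logarithmic factors. Finally, the necessity results rely on unknown noisy rewards: when rewards are known to be constant, one visit determines a leaf.
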